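# The price of bounded fractionality in minimum cost multiflow problems for demand graph $K_3+K_3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiflows with edge costs when the demand graph consists of two disjoint triangles. Suppose that an edge $e$, loaded with $x$ by one triangle and with $y$ by the other, costs $\varphi_e(x+y)+\varphi_e(x-y)$. Here $\varphi_e$ is even, convex and piecewise linear, with breakpoints at integers of the same parity as the capacity of $e$. We prove that every feasible instance satisfying the Euler condition has a half-integral solution of minimum cost. This strengthens Hirai's $1/12$-integrality theorem, and the case of zero cost is Karzanov's half-integrality conjecture, recently settled by Li and Liu. For ordinary nonnegative linear costs, it follows that every feasible instance with integer capacities and demands has a quarter-integral solution of at most twice the minimum cost. Neither the denominator nor the factor can be lowered. We also obtain the exact factor for every monotone norm of the two loads.

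## 1 Introduction

Throughout, $G=(V,E)$ is a loopless undirected graph with capacity $c:E\to\mathbf R_+$ and terminal set $S\subseteq V$. Parallel edges are allowed. A *multiflow* assigns nonnegative values to paths between distinct terminals, so that the paths through each edge $e$ have total value at most $c(e)$. It is *$1/k$-integral* if all values are multiples of $1/k$. A *demand graph* $H$ on $S$ and a demand $q:EH\to\mathbf R_+$ define the following problem:

(1.1) Find a multiflow that sends exactly $q(st)$ between $s$ and $t$ for each $st\in EH$, and nothing between other pairs.

Such a multiflow is called *feasible*, and so is an instance that has one. The *Euler condition* requires that $c$ and $q$ be integral, and that the capacities and demands at each node have an even sum.

The *fractionality* of $H$ is the least $k$ such that all feasible instances with integral $c$ and $q$ have $1/k$-integral solutions. Lomonosov [12] showed that no such $k$ exists when $H$ has three disjoint edges. Apart from $K_3+K_3$, the disjoint union of two triangles, all remaining demand graphs have fractionality at most $2$; see [3, Section 1] for the history. The fractionality of $K_3+K_3$ is at least $4$ [15, p. 1275]. Hirai obtained the first upper bound.

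**Theorem 1.1** ([3]). *For $H=K_3+K_3$, every feasible instance of (1.1) with the Euler condition has a $1/12$-integral solution.*

Karzanov [6] had conjectured that $12$ can be replaced by $2$. Liu, Li and Li [11, Section II-E] report that Li and Liu have proved this. We know their result only through that account and do not use it.

**Theorem 1.2** (Li and Liu; see [11]). *For $H=K_3+K_3$, every feasible instance of (1.1) with the Euler condition has a half-integral solution.*

The denominator in Theorem 1.2 is optimal. Neither theorem, however, controls the cost of the solution. Costs are well understood when any two terminals may be joined: Karzanov [7] proved half-integrality for minimum cost maximum multiflows, and Fukunaga [2] and Hirai [5] treated demands prescribed at the terminals. With two disjoint commodities, minimum cost multiflows already need unbounded denominators; see [8]. This leads to two questions about $K_3+K_3$. Which costs can be minimized with bounded denominators, and how much is lost for the others?

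Let $A$ and $B$ be the node sets of the two triangles. Write $f_A(e)$ and $f_B(e)$ for the loads that the paths of the two triangles put on $e$. For each edge $e$, let $\varphi_e:\mathbf R\to\mathbf R$ be an even convex function that is affine on $[j,j+2]$ for every integer $j\equiv c(e)\pmod 2$. We call

$$\Phi(f)=\sum_{e\in E}\bigl\{\varphi_e(f_A(e)+f_B(e))+\varphi_e(f_A(e)-f_B(e))\bigr\}\tag{1.2}$$

a *parity cost*. For example, if $c(e)$ is even and $w\ge0$, then $\varphi_e(z)=w|z|/2$ gives the term $w\max\{f_A(e),f_B(e)\}$. Our main result is the following.

**Theorem 1.3.** *Let $H=K_3+K_3$, and let (1.1) be feasible and satisfy the Euler condition. For every parity cost $\Phi$, the minimum of $\Phi$ over all feasible multiflows is attained by a half-integral multiflow.*

Theorem 1.2 is the case $\Phi=0$. Theorem 1.3 also answers both questions for costs given by a norm. Let $N$ be a norm on $\mathbf R^2$ that is *monotone*, that is, nondecreasing in each variable on $\mathbf R_+^2$. For $w:E\to\mathbf R_+$, the *$N$-cost* of $f$ is $\sum_e w(e)N(f_A(e),f_B(e))$. Put

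$$\kappa(N)=\frac{N(1,1)}{\min\{N(1,0),N(0,1)\}}.$$

**Theorem 1.4.** *Let $H=K_3+K_3$, and let $N$ be a monotone norm.*

1. *If $c$ and $q$ are integral and (1.1) is feasible, then for every $w\ge0$ some quarter-integral feasible multiflow has $N$-cost at most $\kappa(N)$ times the minimum.*
2. *For every positive integer $k$ and every $\gamma<\kappa(N)$, there are a feasible instance with the Euler condition and a weight $w\geq0$ for which every $1/k$-integral feasible multiflow has $N$-cost more than $\gamma$ times the minimum.*
3. *If $k\le3$, statement (2) holds for every real $\gamma$.*

The ordinary linear cost is the case $N=\ell_1$, where $\kappa=2$. In general $\kappa(\ell_p)=2^{1/p}$. Moreover, minimum $N$-cost multiflows have bounded fractionality if and only if $N$ is a multiple of the maximum norm on $\mathbf R^2_+$.

**The maximization problem for $K_{n,m}$.** Now let $\{A,B\}$ be any partition of $S$. Let $\operatorname{val}(f)$ be the sum of the path values of $f$, where a path with both ends in $A$ or both in $B$ is counted twice. These weights form the metric of the complete bipartite graph $K_{n,m}$ with sides $A$ and $B$. Consider the problem

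(1.3) Maximize $\operatorname{val}(f)$ over all multiflows $f$.

The graph is *inner Eulerian* if $c$ is integral and has an even sum at every node outside $S$. For such graphs Hirai [3] found $1/12$-integral optimal multiflows, and he extended this to more general weights in [4]. To define (1.2) here, we *color* a multiflow. Paths with both ends in $A$ count toward $f_A$, and paths with both ends in $B$ count toward $f_B$. A path between $A$ and $B$ may be used in either color, with a separate value for each.

**Theorem 1.5.**

1. *If $G$ is inner Eulerian, then the minimum of any parity cost over the colored optimal multiflows of (1.3) is attained by a half-integral one.*
2. *If $c$ is integral and $w\ge0$, then (1.3) has a quarter-integral optimal multiflow whose linear cost is at most twice that of the cheapest optimal multiflow.*

Several ingredients of the proof are known. Passing to the sum and difference of two flows is the classical device for two commodities [14]. Cut conditions, uncrossing and bidirected networks are standard for a single group of terminals [2, 5, 7]. Inserting an edge at a node, and letting an optimal dual solution move its ends away from a central position, is the idea of Hirai's splitting-off with potential update [3]. His procedure fixes the capacity of the inserted edge at a fractional value. We instead leave its loads variable, in a box whose bounds keep their parity.

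Section 2 introduces these systems of boxes, which we call schemes, and reduces the upper bounds to one theorem about them. Section 3 proves that theorem by splitting-off. Section 4 gives the lower bounds, and Section 5 lists some remaining questions.

**Notation.** For $W\subseteq V$, let $\delta W$ be the set of edges with exactly one end in $W$, and let $\delta v=\delta\{v\}$. For $F\subseteq E$ and $x\in\mathbf R^E$, we write $x(F)=\sum_{e\in F}x(e)$, and $\chi^F$ is the incidence vector of $F$. An *$A$-path* joins two distinct nodes of $A$.

## 2 Two-group multiflow problem

Let $A$ and $B$ be disjoint subsets of $V$ of any size. Let $r:V\to\mathbf Z_+$ vanish outside $A\cup B$. We work with the following problem:

(2.1) Find a multiflow of $A$-paths and $B$-paths in which the paths ending at $s$ have total value $r(s)$, for each $s\in A\cup B$.

Its Euler condition says that $c$ is integral and $c(\delta v)+r(v)$ is even for all $v$.

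**Theorem 2.1.** *If (2.1) is feasible and satisfies the Euler condition, then every parity cost attains its minimum at a half-integral solution.*

Besides LP duality and the max-flow min-cut theorem, the proof uses only the theorem of Lovász [13] and Cherkassky [1]:

(2.2) Let $u:E\to\mathbf Z_+$ have $u(\delta v)$ even for all $v\notin A$. Then there is an integral multiflow of $A$-paths under capacity $u$ in which, for every $a\in A$, the paths ending at $a$ have total value $\min\{u(\delta W)\mid W\cap A=\{a\}\}$.

**Charts.** An *$A$-chart* $X$ consists of disjoint node sets $X_a\ni a$ $(a\in A)$ and an orientation of the edges lying within one set $X_a$. Let $X_0=V\setminus\bigcup_aX_a$. An edge is

- *$A$-directed* if it lies within one set $X_a$,
- *$A$-free* if it lies within $X_0$,
- *$A$-crossing* otherwise.

For $v\notin X_0$ and $x\in\mathbf R^E$, let $\partial_Ax(v)=\sum_{e\in\delta v}\pm x(e)$. The sign is negative exactly when $e$ is $A$-directed and enters $v$. Let $r_A$ equal $r$ on $A$ and $0$ elsewhere, and put $\mathcal W_a=\{X_a\cup Z\mid Z\subseteq X_0\}$. We say that $x$ *fits* $X$ if

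$$\partial_Ax(v)=r_A(v)\qquad(v\notin X_0),\tag{2.3}$$

$$x(e)\ge0\qquad(e\text{ not $A$-directed}),\tag{2.4}$$

$$x(\delta W)\ge r(a)\qquad(a\in A,\ W\in\mathcal W_a).\tag{2.5}$$

Summing (2.3) over $X_a$ gives $x(\delta X_a)=r(a)$. The same definitions apply to a $B$-chart $Y$ and a vector $y$. The equations (2.3) of both charts are the *conservation equations*.

**Lemma 2.2.** *If $x$ fits $X$, then $|x|(\delta W)\ge r(a)$ for every $a\in A$ and every $W\subseteq V$ with $W\cap A=\{a\}$.*

**Schemes.** A *scheme* $\Sigma$ consists of $(G,A,B,r)$, an $A$-chart $X$, a $B$-chart $Y$, and two nonempty compact intervals $I_e^+,I_e^-$ for each edge $e$. The *box* of $e$ is

$$Q_e=\{(x,y)\in\mathbf R^2\mid x+y\in I_e^+,\ x-y\in I_e^-\}.$$

Let $P$ be the polytope of pairs $(x,y)\in\mathbf R^E\times\mathbf R^E$ that satisfy the conservation equations and have $(x(e),y(e))\in Q_e$ for all $e$. We require three properties.

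(S1) The endpoints of $I_e^+$ and $I_e^-$ are integers of one parity, and $e$ is called *odd* or *even* accordingly. The number of odd edges at each node $v$ has the parity of $r(v)$.

(S2) If $e$ is $A$-free, then $Q_e$ is symmetric under $x\mapsto-x$, that is, $I_e^-=-I_e^+$. If $e$ is $B$-free, then $Q_e$ is symmetric under $y\mapsto-y$, that is, $I_e^-=I_e^+$.

(S3) Every point of $P$ has $x\ge0$ on the $A$-crossing edges and $y\ge0$ on the $B$-crossing edges.

A *solution* is a point $(x,y)\in P$ such that $x$ fits $X$ and $y$ fits $Y$. A scheme with a solution is *solvable*. A solution is *good* if $2x$ and $2y$ are integral, and $x(\delta v)$ and $y(\delta v)$ are integers for all $v$. These integrality conditions are unaffected by changing the signs of coordinates.

For $(x,y)\in P$, define $(\bar x,\bar y)$ by replacing $x(e)$ with $|x(e)|$ on the $A$-free edges and $y(e)$ with $|y(e)|$ on the $B$-free edges. These coordinates occur in no conservation equation, so $(\bar x,\bar y)\in P$ by (S2). By (S3), this point satisfies (2.4) for both charts.

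**Refinement.** A function $g(x,y)=\sum_eg_e(x(e),y(e))$ is *admissible* for $\Sigma$ if the following hold for each $e$.

- We have $g_e(x,y)=\varphi_e^+(x+y)+\varphi_e^-(x-y)$, where $\varphi_e^\pm$ are convex and are affine between consecutive integers of the parity of $e$.
- The function $g_e$ is even in $x$ if $e$ is $A$-free, and even in $y$ if $e$ is $B$-free.

A *conserved form* is a linear combination $\ell(x,y)=\sum_e\ell_e(x(e),y(e))$ of the left sides of the conservation equations. The next proposition shows that minimizing an admissible function leads to another scheme.

**Proposition 2.3.** *Let $\Sigma$ be a solvable scheme and let $g$ be admissible. There is a solvable scheme $\Sigma'$ on the same $(G,A,B,r)$, with the same edge parities, whose charts extend those of $\Sigma$ and whose boxes satisfy $Q'_e\subseteq Q_e$, such that:*

1. *For some conserved form $\ell$ of $\Sigma'$, each $g_e-\ell_e$ is constant on $Q'_e$.*
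2. *Every solution $(x,y)$ of $\Sigma'$ lies in $P$, and $(\bar x,\bar y)$, formed with respect to $\Sigma$, is a solution of $\Sigma$ minimizing $g$.*

Lemma 2.2 and Proposition 2.3 are proved in Section 2.3. The following theorem is proved in Section 3.

**Theorem 2.4.** *Every solvable scheme has a good solution.*

### 2.1 Reducing the two-group problem to schemes

We derive Theorem 2.1. Move each terminal $s$, with its demand, to a new leaf joined to the old node by an edge of capacity $r(s)$ and cost zero. This gives an equivalent problem and keeps the Euler condition.

Take $X_a=\{a\}$ and $Y_b=\{b\}$. Give each old edge the intervals $I_e^\pm=[-c(e),c(e)]$. Give the leaf edges at $a\in A$ and $b\in B$ the boxes $\{(r(a),0)\}$ and $\{(0,r(b))\}$. This is a scheme, and the loads of any solution of (2.1) form a solution of it.

The functions $g_e(x,y)=\varphi_e(x+y)+\varphi_e(x-y)$ define an admissible $g$. Apply Proposition 2.3, and then apply Theorem 2.4 to $\Sigma'$. We obtain a good solution $(x,y)$ of the initial scheme that minimizes $g$.

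No edge of the initial scheme is directed, so $x,y\ge0$ and $x+y\le c$. By (2.5), the minimum of $x(\delta W)$ over the sets with $W\cap A=\{a\}$ equals $r(a)$, and similarly for $y$. Apply (2.2) to $(2x,A)$ and to $(2y,B)$, and halve both multiflows. Their union $f$ is a half-integral solution of (2.1) with $f_A\le x$ and $f_B\le y$.

Each $g_e$ is convex and even in each variable, so it is nondecreasing on $\mathbf R_+^2$. Hence $\Phi(f)\le g(x,y)$, and $f$ is optimal. $\square$

### 2.2 Reducing the problems for $K_3+K_3$ and $K_{n,m}$ to the two-group problem

**Proof of Theorem 1.3.** For each node $s$ of a triangle $\{s,t,u\}$, put $r(s)=q(st)+q(su)$. Any solution of (2.1) sends $(r(s)+r(t)-r(u))/2=q(st)$ between $s$ and $t$. So (1.1) and (2.1) have the same solutions and the same Euler condition, and Theorem 2.1 applies. $\square$

**Proof of Theorem 1.4 (1).** Apply Theorem 1.3 to $(2c,2q)$ with $\varphi_e(z)=w(e)|z|/2$, and halve the result. This gives a quarter-integral feasible multiflow minimizing $\sum_ew(e)\max\{f_A(e),f_B(e)\}$. The claim follows because, for $x,y\geq0$,

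$$\min\{N(1,0),N(0,1)\}\max\{x,y\}\le N(x,y)\le N(1,1)\max\{x,y\}.\qquad\square$$

**Proof of Theorem 1.5.** Let $M=c(E)+1$. Join each $s\in S$ to two new nodes, its *$A$-hub* and its *$B$-hub*, and join each hub to three new leaves. All new edges have capacity $2M$. Add the leaves of the $A$-hubs to the first group and those of the $B$-hubs to the second, each with demand $2M$. For $s\in S$, choose $r(s)\in\{M,M+1\}$ so that the Euler condition holds.

The edge from $a\in A$ to its $A$-hub, and from $b\in B$ to its $B$-hub, is a *penalty edge*, with $\varphi_e(z)=|z|/2$. The other new edges cost nothing, and the old edges keep their cost.

Take a colored multiflow $f$ in $G$. Extend each $A$-colored path between $A$ and $B$ from its end in $B$ to the $A$-hub of that end, and do the same with the colors exchanged. The amounts now ending at the nodes of $S$ sum to $\operatorname{val}(f)$. Send the missing demand of each $s\in S$ over its penalty edge. A hub that receives $z\le2M$ passes $z/3$ to each of its leaves, and each pair of these leaves exchanges a further $M-z/6$. This is a solution of (2.1) with cost $r(S)-\operatorname{val}(f)+\Phi(f)$.

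Conversely, take a solution of (2.1) with cost $\Psi$. Discard the paths that use a penalty edge or have no end in $S$, and restrict the others to $G$. This gives a colored multiflow $f$. A path through a penalty edge has at most one end in $S$, so $r(S)-\operatorname{val}(f)$ is at most the cost paid on the penalty edges. Hence $r(S)-\operatorname{val}(f)+\Phi(f)\le\Psi$.

By Theorem 2.1, $\operatorname{val}-\Phi$ therefore has a half-integral maximizer. The same holds for $\operatorname{val}-\epsilon\Phi$ for each $\epsilon>0$. There are finitely many half-integral colored multiflows, so one of them is a maximizer along a sequence $\epsilon\to0$. It maximizes $\operatorname{val}$ and, subject to that, minimizes $\Phi$. This proves (1). Statement (2) follows by doubling $c$, as in the preceding proof. $\square$

### 2.3 Proofs

**Proof of Lemma 2.2.** Let $u=|x|$. If $a\in U\subseteq X_a$, then summing (2.3) over $U$ gives $u(\delta U)\ge r(a)=u(\delta X_a)$. Let $W\cap A=\{a\}$ and $a'\in A\setminus\{a\}$. We have

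$$u(\delta W)+u(\delta X_{a'})\ge u(\delta(W\setminus X_{a'}))+u(\delta(X_{a'}\setminus W)),$$

$$u(\delta W)+u(\delta X_a)\ge u(\delta(W\cup X_a))+u(\delta(W\cap X_a)).$$

So $u(\delta W)$ does not increase when we remove $X_{a'}$ from $W$ or add $X_a$ to it. These operations lead to a member of $\mathcal W_a$, for which (2.5) holds. $\square$

**Proof of Proposition 2.3.** Let $(x^*,y^*)$ be a solution of $\Sigma$ minimizing $g$. We describe each construction for $A$, and carry it out for $B$ in the same way.

*Step 1: multipliers.* Apply LP duality to (2.4) and (2.5), keeping the constraint $(x,y)\in P$. Then $(x^*,y^*)$ minimizes

$$g(x,y)-\langle\alpha+\sigma,x\rangle-\langle\beta+\tau,y\rangle\tag{2.6}$$

over $P$, for vectors of the following form. We have $\alpha=\sum_W\pi_W\chi^{\delta W}$ with $\pi\ge0$, where $W$ runs over the sets for which $x^*$ gives equality in (2.5). The vector $\sigma\ge0$ is supported on edges that are not $A$-directed and have $x^*(e)=0$. The vectors $\beta,\tau$ are the analogues for $B$.

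Keep $\alpha+\sigma$ and $\sum\pi_W$ fixed. By compactness, we may choose $\pi$ to minimize $\sum\pi_W\sqrt{|W|}$. Let $W\in\mathcal W_a$ and $W'\in\mathcal W_{a'}$ have positive multipliers. We claim that they are nested if $a=a'$, and disjoint otherwise.

Suppose not. Let $U,U'$ be $W\cap W',W\cup W'$ in the first case, and $W\setminus W',W'\setminus W$ in the second. Then $U\in\mathcal W_a$ and $U'\in\mathcal W_{a'}$, and

$$\chi^{\delta W}+\chi^{\delta W'}=\chi^{\delta U}+\chi^{\delta U'}+2\chi^F$$

for a set $F$ of edges having an end in $X_0$. By (2.4) and (2.5), both $U$ and $U'$ give equality in (2.5), and $x^*$ vanishes on $F$. We can therefore shift weight from $W,W'$ to $U,U'$ and add the remainder to $\sigma$. This decreases $\sum\pi_W\sqrt{|W|}$, a contradiction.

*Step 2: the conserved form.* For $(x,y)\in P$, admissibility gives $g(x,y)=g(\bar x,\bar y)$. Since $\alpha,\beta\ge0$ and $(\bar x,\bar y)$ satisfies (2.4),

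$$g(x,y)-\langle\alpha,x\rangle-\langle\beta,y\rangle\ \ge\ g(\bar x,\bar y)-\langle\alpha+\sigma,\bar x\rangle-\langle\beta+\tau,\bar y\rangle.$$

Equality holds at $(x^*,y^*)$. So this point also minimizes the left side over $P$.

Now apply LP duality to the conservation equations. We obtain a linear function $\ell$, equal to $\langle\alpha,x\rangle+\langle\beta,y\rangle$ plus a conserved form of $\Sigma$, such that $(x^*(e),y^*(e))$ minimizes $g_e-\ell_e$ over $Q_e$ for every $e$. If $e$ is $A$-free, the coefficient of $x(e)$ in $\ell$ is $\alpha(e)$.

*Step 3: the new scheme.* The set $X_a$ and the members of $\mathcal W_a$ with positive multiplier form a chain. Let $X'_a$ be its largest member. These sets are disjoint by Step 1. Keep the old orientations. Orient each newly directed edge out of the members of the chain that it leaves, and arbitrarily if it leaves none.

The old conservation equations are unchanged. For each member $W$ of a chain, $x(\delta W)$ is the sum over $v\in W$ of the new expressions $\partial_Ax(v)$. Hence $\ell$ is a conserved form for the new charts.

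Let $Q'_e$ be the set of minimizers of $g_e-\ell_e$ on $Q_e$. Then (1) holds. The function $g_e-\ell_e$ is separable in $x+y$ and $x-y$, so $Q'_e$ is a box whose endpoints have the parity of $e$. Thus (S1) holds, and the new polytope $P'$ lies in $P$. The symmetry of $g_e$ and $Q_e$ gives:

(2.7) Let $e$ be $A$-free in $\Sigma$. If $\alpha(e)=0$, then $Q'_e$ is symmetric in $x$. If $\alpha(e)>0$, then $x\ge0$ on $Q'_e$.

An $A$-free edge of the new chart was $A$-free and has $\alpha(e)=0$. An $A$-crossing edge of the new chart either was $A$-crossing, or was $A$-free and has $\alpha(e)>0$. So (S2) and (S3) hold, and we have a scheme $\Sigma'$.

*Step 4: solvability.* Fix $a\in A$. Contract $X_a$ to a source and $V\setminus X'_a$ to a sink, and use $x^*$ as capacity. By (2.5) there is a flow of value $r(a)$. Every member of the chain gives a minimum cut, so this flow saturates its boundary in the outward direction.

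On the edges within $X'_a\setminus X_a$, replace $x^*$ by the signed values of this flow. Doing this for every $a$ gives a vector $x'$ that fits $X'$. It differs from $x^*$ only on edges that are $A$-free in $\Sigma$ and have $\alpha(e)=0$, and there $|x'(e)|\le x^*(e)$. By (2.7) and convexity, $(x',y^*)$ lies in the new boxes. Treating $y^*$ in the same way gives a solution $(x',y')$ of $\Sigma'$.

*Step 5: optimality.* Step 4 changed only coordinates whose coefficient in $\ell$ is zero. So $g(x',y')=g(x^*,y^*)$ by (1). Both $g-\ell$ and $\ell$ are constant on $P'$, so $g$ takes this value on all of $P'$.

Let $(x,y)$ be any solution of $\Sigma'$. Then $(\bar x,\bar y)$ lies in $P$, satisfies (2.4), and has the same value of $g$. For $W\in\mathcal W_a$, we have $\bar x=|x|$ on $\delta W$. Hence (2.5) follows from Lemma 2.2 applied to $X'$. This proves (2). $\square$

## 3 Splitting-off in schemes

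For a scheme, put $C=X_0\cap Y_0$. This set contains no terminal. An odd edge with both ends in $C$ is a *core edge*. Let $D=\{(x,y)\mid |x|+|y|\le1\}$, which is the box with $I^+=I^-=[-1,1]$.

A solvable scheme is *rigid* if, for every admissible $g$, it has a conserved form $\ell$ such that each $g_e-\ell_e$ is constant on $Q_e$. If a solvable scheme is not rigid, Proposition 2.3 decreases the integer obtained by adding $|X_0|+|Y_0|$ to the total length of the intervals. Repeating this gives:

(3.1) Every solvable scheme can be refined to a rigid one on the same graph. No new core edge appears, and a good solution of the rigid scheme yields a good solution of the original.

**Outline of the proof.** We prove Theorem 2.4 by induction on the number of core edges. In a rigid scheme, the values on the other edges are determined by a bidirected system of equations and are half-integral (Section 3.1). If the core edges form a matching, their values can be rounded down (Section 3.2). Otherwise two of them meet at a node, and we split that node (Section 3.3).

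### 3.1 Basic properties of rigid schemes

**Lemma 3.1.** *A rigid scheme has the following properties.*

1. *Each interval has length $0$ or $2$. Core edges have box $D$, and even edges within $C$ have box $\{(0,0)\}$.*
2. *Let $L\supseteq P$ be the set of points in the affine hull of $\prod_eQ_e$ that satisfy the conservation equations. If $e$ is not $A$-free, then $x(e)$ is constant on $L$. If $e$ is not $B$-free, then $y(e)$ is constant on $L$.*

*Proof.* (1) Let $\varphi_e^+=\varphi_e^-$ interpolate $z^2$ linearly between the integers of the parity of $e$. The resulting $g$ is admissible. By rigidity, $\varphi_e^\pm$ is affine on $I_e^\pm$, so the lengths are at most $2$. For an edge within $C$, (S2) gives $I_e^+=I_e^-=-I_e^+$, which determines the box.

(2) If $e$ is not $A$-free, then $g=x(e)$ is admissible. So for some conserved form $\ell$, the linear function $g-\ell$ is constant on the affine hull of $\prod_eQ_e$. Also $\ell$ is constant on $L$. The argument for $y(e)$ is the same. $\square$

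Call a solution *full* if it has two properties. On each edge that is $A$-free but not $B$-free, $x(e)$ is the largest value that $Q_e$ allows for the given $y(e)$. On each edge that is $B$-free but not $A$-free, the symmetric statement holds. Raising these coordinates preserves (2.3)–(2.5), so every solvable scheme has a full solution.

An *$A$-component* is a connected component of the graph on $X_0$ formed by the $A$-free edges whose box is not a single point. By (S2), $x$ vanishes on all other $A$-free edges. We define *$B$-components* in the same way.

**Proposition 3.2.** *Let $(x,y)$ be a full solution of a rigid scheme.*

1. *On each non-core edge, $x(e)+y(e)$ and $x(e)-y(e)$ are integers.*
2. *Let $K$ be an $A$- or $B$-component that meets $C$. Then $K\cap C$ is connected by core edges, and $x(e)$ and $y(e)$ are integers on each non-core edge with an end in $K$.*

*Proof.* Non-core edges within $C$ carry $(0,0)$. For each edge not within $C$, introduce two variables $t_e^+,t_e^-$ by

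$$x(e)\pm y(e)=\min I_e^\pm+2t_e^\pm.$$

If both variables are integers, then so are $x(e)$ and $y(e)$, by (S1).

We fix some variables at their present integer values. First fix those whose interval is a point. Next suppose that $e$ is free for exactly one group and that $Q_e$ is not a point. Both its intervals then have length $2$, and fullness puts one of its two variables at $0$ or $1$. Fix one such variable. All remaining variables are *active*.

We rewrite the conservation equations as *rows*. A node in exactly one of $X_0,Y_0$ has one row, its only equation. A node $v\notin X_0\cup Y_0$ has the two rows

$$\tfrac12\bigl(\partial_Ax(v)\pm\partial_By(v)\bigr)=\tfrac12\bigl(r_A(v)\pm r_B(v)\bigr).$$

An edge at such a node contributes $\pm(x(e)+y(e))/2$ to one of these rows and $\pm(x(e)-y(e))/2$ to the other. So at every node $v\notin C$, each variable of each incident edge occurs in exactly one row of $v$, with coefficient $\pm1$. By (S1), the constant term of each row, written in the variables $t$, is an integer.

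The columns of the active variables are linearly independent. Indeed, a dependence would give a direction of $L$ that moves only active variables, and moves some variable of an edge $e$. If $e$ is free for neither group, this changes $x(e)$ or $y(e)$. If $e$ is free for one group, only one of its variables moves, so both $x(e)$ and $y(e)$ change. Either case contradicts Lemma 3.1 (2).

Form a graph $\Gamma$ whose vertices are the rows. An active variable of $e$ is an edge of $\Gamma$ if $e$ has no end in $C$, and a half-edge if $e$ has one end in $C$. By independence, no component of $\Gamma$ has more variables than rows. Each component is therefore one of the following:

- a tree;
- a tree with one half-edge;
- a graph with exactly one cycle and no half-edge.

Repeatedly solve a row that contains just one undetermined variable. This shows that all variables outside the cycles are integers. On a cycle there remains a nonsingular square system with integer right side. Its determinant is a sum of two terms $\pm1$, so it equals $\pm2$. Thus all variables are half-integers, which proves (1).

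For (2), let $K$ be an $A$-component, say. A non-core edge with exactly one end in $C$ has only fixed variables and half-edges, so its values are integers.

Let $K'$ be a connected component of $K-C$. Each node of $K'$ has one row, and each edge of $K$ with an end in $K'$ has exactly one active variable. Hence the rows of $K'$ lie in one component of $\Gamma$, and each edge of $K$ from $K'$ to $C$ gives a half-edge of that component. There is at least one such edge, so there is exactly one, and that component of $\Gamma$ has no cycle.

It follows that all edges with an end in $K'$ have integer values. It also follows that no path of $K$ between two nodes of $C$ passes through $K'$. The edges of $K$ within $C$ are core edges by Lemma 3.1 (1), and (2) follows. $\square$

### 3.2 Rounding on a matching of core edges

**Proposition 3.3.** *A rigid scheme in which no two core edges share a node has a good solution.*

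*Proof.* Take a full solution $(x,y)$. On every core edge, replace $(x(e),y(e))$ by $(\lfloor x(e)\rfloor,\lfloor y(e)\rfloor)$. This point lies in $D$, and (2.3) and (2.4) are preserved.

To check (2.5), let $Z\subseteq X_0$. We have $x(\delta X_a)=r(a)$, and $x$ vanishes between different $A$-components. Therefore, both before and after rounding,

$$x(\delta(X_a\cup Z))-r(a)=\sum_K\bigl\{x(\delta(X_a\cup(Z\cap K)))-x(\delta X_a)\bigr\},$$

where $K$ runs over the $A$-components. Each term is nonnegative before rounding, and is a signed sum of values on edges with an end in $K$.

If $K$ contains no core edge, its term does not change. Otherwise, by Proposition 3.2 (2), $K$ contains exactly one core edge $e$, and its term is an integer or an integer plus $x(e)$. So the term stays nonnegative. The same holds for $y$, and we have a solution.

Now $x+y$ and $x-y$ are integral, and hence so are $2x$ and $2y$. At a node of $C$, all values are integers by Proposition 3.2 (2). If $v\notin X_0$, then $x(\delta v)\equiv\partial_Ax(v)\equiv0\pmod1$, and $y(\delta v)$ is an integer because $x+y$ is integral. The case $v\notin Y_0$ is symmetric. So the solution is good. $\square$

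### 3.3 Splitting-off at $C$

We first show how to remove a node of degree two.

**Lemma 3.4.** *Let $\Sigma$ be a solvable scheme. Suppose that $v\in C$ is incident with exactly two edges $e$ and $h$, where $e$ is a core edge with box $D$. Then there is a solvable scheme with fewer core edges, any good solution of which yields a good solution of $\Sigma$.*

*Proof.* Let $e=uv$. By (S1), $h$ is odd. If $h$ also ends at $u$, delete $v$. Solutions restrict to the smaller graph, and extend back by putting $(0,0)$ on $e$ and $h$.

Suppose that $h$ does not end at $u$, and take a solution $(x,y)$. Since $v\in C$, the values on $e$ and $h$ are nonnegative. We claim that we may assume $x(h)\le x(e)$.

If $h$ ends in some $X_a$, this is (2.5) for $X_a\cup\{v\}$. Otherwise $h$ is $A$-free, and if $x(h)>x(e)$ we lower $x(h)$ to $x(e)$. By (S2) the point stays in $Q_h$. To check (2.5) for a set whose cut contains $h$, move $v$ to the other side. This does not increase the new value of the cut, and it gives a cut that avoids $h$, whose value has not changed. The claim follows.

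In the same way we may assume $y(h)\le y(e)$. Then $(x(h),y(h))\in Q_h\cap D$.

Contract $e$ into $u$, and replace $Q_h$ by $Q_h\cap D$. Since $u,v\in C$, no edge changes its type for either chart. Both $Q_h$ and $D$ have odd endpoints, and $D$ has both symmetries, so (S1) and (S2) hold. Every point of the new polytope extends to a point of $P$, so (S3) holds. The solution above restricts to a solution of the new scheme, which has one core edge fewer.

Given a good solution of the new scheme, copy the values of $h$ to $e$. If a cut separates $u$ from $v$, moving $v$ to the side of $u$ does not increase its value. So (2.5) holds in $\Sigma$. The sums at $v$ are the integers $2x(h)$ and $2y(h)$, and the other sums are unchanged. Hence the solution is good. $\square$

**Proof of Theorem 2.4.** Call a solvable scheme without a good solution a *counterexample*. Suppose that one exists, and take one with the fewest core edges. By (3.1) we may assume that it is rigid. By Proposition 3.3, two core edges $e,e'$ meet at a node $v\in C$.

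Fix a full solution $(x,y)$. Its values on the non-core edges at $v$ are nonnegative integers, by (2.4) and Proposition 3.2 (2).

*Case 1: there is a third odd edge $h$ at $v$.* Move the ends of $e$ and $h$ from $v$ to a new node $v'$, placed in $C$. Join $v$ and $v'$ by a new even edge $e_0$ with $I^\pm_{e_0}=[-2M,2M]$, where $M=\max r$. This gives a scheme with the same core edges.

The new scheme is solvable: put $(M,M)$ on $e_0$, which satisfies (2.5) for every cut separating $v$ from $v'$. Contracting $e_0$ turns any good solution of it into a good solution of the old scheme. So the new scheme is a counterexample.

Refine it to a rigid counterexample by (3.1). By minimality, $e$ and $e'$ are still core edges, so $v$ and $v'$ are still in $C$. Lemma 3.1 (1) now gives $Q_{e_0}=\{(0,0)\}$ and $Q_e=D$. Delete $e_0$ and apply Lemma 3.4 at $v'$. This gives a counterexample with fewer core edges, a contradiction. This case has not used the rigidity of the scheme we started from.

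*Case 2: the only odd edges at $v$ are $e,e'$, and another edge $h$ at $v$ has $(x(h),y(h))\ne(0,0)$.* The edge $h$ is even, and by Lemma 3.1 (1) it does not lie within $C$. We claim that either $h$ is $A$-crossing with $x(h)\ge1$, or it is $B$-crossing with $y(h)\ge1$.

This is clear if $h$ is crossing for both charts. Suppose, say, that it is $A$-free and $B$-crossing. Then $Q_h$ is a point with $x=0$, or has the form $\{|x|+|y-j|\le1\}$ with $j$ odd. In both cases $y(h)=0$ would force $x(h)=0$. The claim follows.

By symmetry, let $h$ be $A$-crossing with $x(h)\ge1$. Replace $h$ by two parallel edges with boxes $\{(1,0)\}$ and $Q_h-(1,0)$. Both are odd, and neither is a core edge. Properties (S1) and (S2) are preserved. So is (S3), because $x(h)$ is constant on $P$ by Lemma 3.1 (2).

Adding the values on the two new edges gives a bijection between the solutions of the two schemes, and it preserves goodness. So we have a counterexample with the same core edges, to which Case 1 applies.

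*Case 3: all edges at $v$ other than $e,e'$ are even and carry $(0,0)$.* Move the ends of $e$ and $e'$ from $v$ to a new node $v'$ in $C$, adding no edge. This gives a scheme. The pair $(x,y)$ is still a solution, since the side containing $v$ no longer affects the value of a cut. Identifying $v$ with $v'$ preserves good solutions, so the new scheme is a counterexample. Lemma 3.4 at $v'$ again contradicts minimality. $\square$

This completes the proofs of Theorems 1.3, 1.4 (1) and 1.5.

## 4 Lower bounds

**Proof of Theorem 1.4 (2).** We use just one commodity from each triangle, and give the other four demand zero. By exchanging the triangles, we may assume $N(1,0)\le N(0,1)$.

We describe the instance by a supply vector in $\mathbf Z^2$ at each node, with total zero. To turn it into an instance of (1.1), join a new terminal $a_1$ to the nodes with positive first supply, and a new terminal $a_2$ to those with negative first supply. The capacities of these edges are the absolute values of those supplies, and $q(a_1a_2)=c(\delta a_1)$. Define $b_1,b_2$ in the same way from the second supply.

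A feasible multiflow saturates the new edges. It therefore induces an $\mathbf R^2$-valued flow with the given supplies, whose $\ell_1$-norm on each edge is at most the capacity. Its loads are at least the absolute values of the two coordinates. Conversely, path decomposition turns any such flow into a feasible multiflow whose loads are at most those absolute values.

**Links.** For $\varepsilon=\pm1$, an *$\varepsilon$-link* from $u$ to $v$ is a path $u,z,v$ with a new middle node $z$ and unit capacities. The node $z$ has supply $(1,-\varepsilon)$. We also add $(-1,0)$ to the supply of $u$ and $(0,\varepsilon)$ to that of $v$.

The flows from $u$ to $z$ and from $z$ to $v$ have $\ell_1$-norm at most $1$ and differ by $(1,-\varepsilon)$. They must therefore be

$$(-1,0)+\theta(1,\varepsilon)\quad\text{and}\quad(0,-\varepsilon)+\theta(1,\varepsilon)$$

for some $\theta\in[0,1]$, and each such $\theta$ is possible. The constant parts account for the added supplies. Thus the link acts as an arc carrying $\theta(1,\varepsilon)$ from $u$ to $v$.

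**The grid.** Take disjoint edges $u_{ij}v_{ij}$ $(1\le i,j\le l)$ with capacity $2$ and weight $1$. All other edges have weight $0$. Take four more nodes $p,p',o,o'$, with supplies $(1,1)$, $(-1,-1)$, $(1,-1)$, $(-1,1)$, respectively. Add the following links.

- For each row $i$, add $(+1)$-links from $p$ to $u_{i1}$, from $v_{ij}$ to $u_{i,j+1}$ $(j<l)$, and from $v_{il}$ to $p'$.
- For each column $j$, add $(-1)$-links from $o$ to $u_{1j}$, from $v_{ij}$ to $u_{i+1,j}$ $(i<l)$, and from $v_{lj}$ to $o'$.

The vectors $(1,1)$ and $(1,-1)$ are independent. By conservation, $\theta$ has a common value $\lambda_i$ along row $i$ and a common value $\mu_j$ along column $j$. So the flows correspond exactly to the pairs $\lambda,\mu\ge0$ with $\sum\lambda_i=\sum\mu_j=1$. The edge $u_{ij}v_{ij}$ carries $(\lambda_i+\mu_j,\lambda_i-\mu_j)$, which respects its capacity.

The choice $\lambda_i=\mu_j=1/l$ has $N$-cost $2lN(1,0)$. In a $1/k$-integral multiflow, all $\lambda_i$ and $\mu_j$ are multiples of $1/k$, so at most $k$ of each are positive. The edges with $\lambda_i>0=\mu_j$ cost at least $(l-k)N(1,1)$ in total, and so do those with $\mu_j>0=\lambda_i$. The ratio to the minimum is therefore at least $(1-k/l)\kappa(N)$.

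Doubling all capacities and demands ensures the Euler condition and changes this bound to $(1-2k/l)\kappa(N)$. This exceeds $\gamma$ for large $l$. $\square$

**Proof of Theorem 1.4 (3).** Let $k\le3$. Since the fractionality of $K_3+K_3$ is at least $4$ [15, p. 1275], some feasible instance with integral $c$ and $q$ has no $1/k$-integral solution. Give its edges weight $0$. Pair the nodes that violate the Euler condition by new edges of capacity $1$ and weight $1$. The Euler condition now holds and the minimum cost is $0$, but every $1/k$-integral feasible multiflow has positive cost. $\square$

## 5 Concluding remarks

For $K_3+K_3$ with integer capacities and demands, Theorem 1.4 determines the worst-case loss caused by bounded denominators, for every monotone norm of the two loads. Denominator $4$ already achieves the best factor, and no larger fixed denominator improves it.

The proof depends on dividing the commodities into two groups, each governed by cuts that isolate one terminal. We have not determined the corresponding factor for linear costs when the demand graph is $K_4$, $C_5$ or $K_5$, or for the general weights of [4]. We have also not analyzed the running time of the construction.
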